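# A ramp–plateau lower bound for unitarily invariant quantum-dynamical scrambling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalsi, Romito and Schomerus proposed that the spectral form factors of a scaling ensemble bound those of unitarily invariant scrambling processes from below. We prove a bound of this shape for the spectrum without unfolding. If two $N\times N$ unitary gates have arbitrary non-scalar spectra and independent Haar-distributed eigenvectors, the $n$th connected form factor of their product is at least an explicit multiple of $\min(n,N)$, for all $n\ge1$ and $N\ge2$. This gives a chaos bound for every process with stationary, independent, unitarily invariant increments. For $n\ll N$, the guaranteed slope of the full form factor approaches the random-matrix value on a time scale independent of $N$. A kicked Brownian process, tuned to the order $n$, attains the general bound up to constants. After unfolding, no positive bound uniform in $n$ survives.

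## 1 Introduction

The linear ramp and the plateau of the spectral form factor (SFF) are standard signatures of quantum chaos. In the circular unitary ensemble (CUE) of dimension $N$, the SFF of order $n$ equals $\min(n,N)$. Larger values signal a spectrum less rigid than that of a random matrix. Smaller values also occur, most strikingly for crystalline spectra [1]. Unitarity alone therefore gives no lower bound, and one may ask whether scrambling dynamics supplies one.

Kalsi, Romito and Schomerus [2] argued that it does. They computed the SFF of a one-parameter Poisson-kernel ensemble and proposed it as a lower bound for unitarily invariant stochastic processes. Their evidence consists of inequalities between decay rates and a numerical comparison of two processes, made after unfolding to a common density of states.

Rigorous results concern particular models or limits. Dyson's Brownian motion (DBM) is exactly solvable [3, 4], and the solution already shows that a connected SFF can lie below the CUE value. Second-order freeness covers products of invariant matrices at fixed $n$ as $N\to\infty$ [5]. For sums of such matrices, local and mesoscopic statistics are known under regularity assumptions on the spectra [6, 7]. For Wigner matrices, Ref. [8] obtains the SFF for times much smaller than $N^{5/11}$. We know of no earlier lower bound of the order of the ramp that holds for arbitrary gate spectra and all $n$ and $N$.

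Here we prove such a bound. Two independently oriented gates suffice, and their spectra enter only through their traces. The proof applies a Bernstein inequality twice, and then shows that the first and second derivatives of $\operatorname{tr}U^n$ cannot both be small. We also construct processes that limit how far the bound can be improved.

Section 2 fixes the setting, and Section 3 derives the bound for two gates. Section 4 applies it to scrambling processes, sharpens it at late times and shows that its order is optimal. Section 5 treats unfolding, and Section 6 concludes. The longer calculations are in the appendices.

## 2 Background and objective

### 2.1 Spectral form factor and scaling forms

Throughout, $N\ge2$, $n\ge1$ and $\mu=\min(n,N)$. The norm $\|\cdot\|$ is the unnormalized Hilbert–Schmidt norm. For a random unitary $U$, the full and connected SFFs are

$$K_n=\mathbb E|\operatorname{tr}U^n|^2,\qquad K_n^c=K_n-|\mathbb E\operatorname{tr}U^n|^2 .$$

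The scaling forms of Ref. [2], with parameter $0\le a<1$, can be written as

$$K_n^{\rm sc}=N^2a^{2n}+\sum_{q\ge1}\min(q,N)\,c_{q,n}^2, \tag{1}$$

where $c_{q,n}$ are the Taylor coefficients of $[(a+z)/(1+az)]^n$. These satisfy $\sum_{q\ge0}c_{q,n}^2=1$ and $\sum_q q\,c_{q,n}^2=n$. The sum in (1), which is the connected part, is therefore at most $\mu$ and tends to $n$ as $N\to\infty$.

### 2.2 Unitarily invariant processes

We measure the strength of a gate $A$ by

$$s(A)=\frac{N^2-|\operatorname{tr}A|^2}{N^2-1}\in[0,4/3],$$

which vanishes only for scalar gates. If $A$ has a fixed spectrum and Haar-distributed eigenvectors, Schur's lemma gives

$$\mathbb E\,AXA^\dagger=(1-s(A))X\qquad\text{for traceless }X. \tag{2}$$

By a *unitarily invariant process* we mean a process on $\mathrm U(N)$ that starts at $U(0)=1$, is continuous in probability, and has stationary independent increments $U(t')U(t)^\dagger$ with conjugation-invariant laws. Jumps are allowed.

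By (2), $1-\mathbb E\,s(U(t))$ is multiplicative in $t$, so it equals $e^{-\gamma_1t}$ for some $\gamma_1\ge0$. This is the decay law $K_1=1+(N^2-1)e^{-\gamma_1t}$ of Ref. [2]. We describe the progress of scrambling by

$$\tau=\gamma_1t,\qquad \sigma=\mathbb E\big[s(U(t/2))^2\big]\ \ge\ (1-e^{-\tau/2})^2, \tag{3}$$

where the last step is Jensen's inequality. Our objective is to find how small $K_n/\mu$ can be at a given stage of scrambling.

## 3 Lower bound on the spectral form factor

In this section $U=AB$, where $A=W_AA_0W_A^\dagger$ and $B=W_BB_0W_B^\dagger$. The unitaries $A_0,B_0$ are fixed, and $W_A,W_B$ are independent Haar unitaries.

### 3.1 Bernstein inequality

For anti-Hermitian $X$, put $\partial_Xf(W)=\frac{d}{d\epsilon}f(e^{\epsilon X}W)|_{\epsilon=0}$, and extend this complex-linearly in $X$. Sums over $X$ run over an orthonormal basis of the anti-Hermitian matrices. Such a basis is also an orthonormal basis of all complex matrices.

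Let $\pi(W)=W^{\otimes n}\otimes\bar W^{\otimes n}$, and let $\mathcal P_n$ be the space of functions $f(W)=\operatorname{tr}[M\pi(W)]$ with $M$ arbitrary. It contains the constants. Every $f\in\mathcal P_n$ satisfies

$$\mathbb E\sum_X|\partial_Xf|^2\le\Lambda\,\mathbb E|f|^2,\qquad \Lambda=2n(N+n-1). \tag{4}$$

This is the standard $L^2$ Bernstein inequality, and we recall its proof. The operator $-\sum_X\partial_X^2$ is symmetric on $\mathcal P_n$. It acts by inserting the Casimir operator of $\pi$ into the trace, so its eigenvalues are among those of that operator. We have

$$-\sum_XX^2=N,\qquad -\sum_XX\otimes X=\mathrm{SWAP}\le1,\qquad -\sum_XX\otimes\bar X\le0 .$$

The Casimir operator is therefore at most $2nN+2n(n-1)=\Lambda$. Integration by parts gives (4).

Since $N+n-1\le(2-1/N)\max(n,N)$ and $N\ge2$, we also have

$$\frac{\Lambda}{n^2}\le\frac{4(N-N^{-1})}{\mu}. \tag{5}$$

### 3.2 Interpretation in terms of commutators

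Let $G=[A,U^n]$. Varying $W_A$ gives $\partial_XA=[X,A]$, and hence

$$\partial_X\operatorname{tr}U^n=n\operatorname{tr}\big[X(U^n-A^\dagger U^nA)\big].$$

The squared gradient is thus $n^2\|G\|^2$. Applying (4) to $\operatorname{tr}U^n-\mathbb E\operatorname{tr}U^n$, we obtain

$$\mathbb E\|G\|^2\le\frac{\Lambda}{n^2}K_n^c. \tag{6}$$

This uses only the average over $W_A$. By conditioning, (6) holds whenever $A$ has a conjugation-invariant law and is independent of $B$.

The SFF can therefore be small only if $A$ nearly returns to itself after $n$ periods of the evolution $U$. To exclude such revivals, we differentiate again, now with respect to $W_B$. Let $\mathcal T$ be the linear map $Y\mapsto\partial_YG$, where $\partial_YB=[Y,B]$. Each entry of $G$ lies in $\mathcal P_n$ as a function of $W_B$. Equations (4) and (6) give

$$\mathbb E\|\mathcal T\|^2\le\Lambda\,\mathbb E\|G\|^2\le\frac{\Lambda^2}{n^2}K_n^c. \tag{7}$$

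### 3.3 Derivation of the bound

We now prove that every pair of unitaries satisfies

$$\|[A,B]\|^2\le\|G\|^2+\frac{\sqrt{8\mu}}{n}\|\mathcal T\|. \tag{8}$$

Work in an orthonormal eigenbasis of $U$, with eigenvalues $z_i$ and matrix units $E_{jk}$. Define

$$S_{ik}=\sum_{m=0}^{n-1}z_i^mz_k^{n-1-m}.$$

The matrix $S$ has rank at most $\mu$, and $S_{ii}=nz_i^{n-1}$. The derivative of $U^n$ is the entrywise product of $S$ with the derivative of $U$.

Evaluate $\mathcal T$ on the orthonormal basis $Y=E_{jk}A$. For this choice $\partial_YU=AE_{jk}U-UE_{jk}A$, so

$$(\partial_YU^n)_{pr}=S_{pr}\big(A_{pj}z_k\delta_{kr}-\delta_{pj}z_jA_{kr}\big).$$

Take the commutator with $A$. When $i\ne j$ and $k\ne l$, only two terms contribute to its $(i,l)$ entry:

$$-\mathcal T(E_{jk}A)_{il}=A_{ij}A_{kl}\,(z_jS_{jl}+z_kS_{ik})=:M_{ij,kl}.$$

Regard $M$ as a square matrix indexed by ordered pairs of distinct indices. It has three properties.

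1. Its entries are, up to sign, distinct entries of $\mathcal T$. Hence $\|M\|\le\|\mathcal T\|$.
2. Each of its two summands arises from $S$ by repeating and rescaling rows and columns. Hence $\operatorname{rank}M\le2\mu$.
3. Its diagonal entries are $M_{ij,ij}=nA_{ij}^2(z_i^n+z_j^n)$.

The sum of the moduli of the diagonal entries is at most the trace norm, which is at most $\sqrt{\operatorname{rank}M}\,\|M\|$. Therefore

$$\sum_{i\ne j}|A_{ij}|^2\,|z_i^n+z_j^n|\le\frac{\sqrt{2\mu}}{n}\|\mathcal T\|. \tag{9}$$

In the same basis,

$$\|G\|^2=\sum_{i\ne j}|A_{ij}|^2|z_i^n-z_j^n|^2,\qquad \|[A,B]\|^2=\|[A,U]\|^2\le4\sum_{i\ne j}|A_{ij}|^2. \tag{10}$$

Any two numbers $v,w$ of modulus one obey

$$4=|v-w|^2+|v+w|^2\le|v-w|^2+2|v+w|.$$

Apply this to $v=z_i^n$ and $w=z_j^n$, multiply by $|A_{ij}|^2$, and sum over $i\ne j$. With (9) and (10), this proves (8).

It remains to average. The traceless part of $B$ has squared norm $(N-N^{-1})s(B)$, so (2) gives

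$$\mathbb E\|[A,B]\|^2=2(N-N^{-1})\,s(A)s(B).$$

Put $x=\sqrt{K_n^c/\mu}$ and $y=s(A)s(B)/2\le1$. Averaging (8) and using (5)–(7), we find $y\le x^2+\sqrt8\,x$. Thus

$$x\ge\sqrt{2+y}-\sqrt2\ge\frac{y}{\sqrt3+\sqrt2}.$$

Since $(\sqrt3+\sqrt2)^2<10$, we have proved the following.

**Theorem 1.** *Let $A,B\in\mathrm U(N)$ have arbitrary fixed spectra and independent Haar-distributed eigenvectors. For all $N\ge2$ and $n\ge1$,*

$$\operatorname{Var}\operatorname{tr}(AB)^n\ \ge\ \frac{s(A)^2s(B)^2}{40}\,\min(n,N). \tag{11}$$

The exponent 2 cannot be lowered. Take $N$ even, $A$ traceless with $A^2=1$, and $B_0=e^{\mathrm i\epsilon H}$ with $H$ Hermitian and non-scalar. Then $\operatorname{tr}(AB)^2=N+2\mathrm i\epsilon\operatorname{tr}H+O(\epsilon^2)$ has variance $O(\epsilon^4)$, while $s(B)$ is of order $\epsilon^2$.

## 4 Applications

### 4.1 Incomplete scrambling: a bound for every process

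Split $U(t)$ into its two independent halves and condition on their spectra. The variance is at least the mean conditional variance, so (11) and (3) give the following chaos bound.

**Corollary 2.** *Every unitarily invariant process satisfies, for all $N\ge2$, $n\ge1$ and $t\ge0$,*

$$K_n\ \ge\ K_n^c\ \ge\ \frac{\sigma^2}{40}\min(n,N)\ \ge\ \frac{(1-e^{-\tau/2})^4}{40}\min(n,N). \tag{12}$$

For a process with the scaling density of states, $\mathbb E\operatorname{tr}U^n=Na^n$, and (12) implies $K_n\ge(\sigma^2/40)K_n^{\rm sc}$. Such processes therefore obey the bound proposed in Ref. [2] up to this factor.

The bound also limits spectral rigidity on every scale. For eigenphases $\phi_l$ and a bounded measurable function $f$ with Fourier coefficients $\hat f_n$, Parseval's identity gives

$$\int_0^{2\pi}\frac{d\alpha}{2\pi}\operatorname{Var}\sum_lf(\phi_l-\alpha)=\sum_{n\ne0}|\hat f_n|^2K^c_{|n|}.$$

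The position-averaged number variance of an arc of any length is thus at least $\sigma^2/40$ times its CUE value.

### 4.2 Late times: recovery of the full ramp

A long evolution can be cut into two gates in many ways. Averaging (6) over these cuts improves the constant (Appendix A).

**Theorem 3.** *There is an absolute constant $C$ such that every unitarily invariant process with $\tau>0$ satisfies, for all $N\ge2$ and $n\ge1$,*

$$K_n\ \ge\ \Big(1-\frac C\tau\Big)\frac{n(N-1)}{n+N-1}. \tag{13}$$

For large $\tau$, this recovers the CUE ramp for $n\ll N$ and the CUE plateau for $n\gg N\gg1$, as lower bounds. The required $\tau$ does not depend on $N$. By comparison, $K_1$ falls to order one only at $\tau\approx2\log N$.

### 4.3 Clock kicks: a process that attains the bound

Let $\Omega=\operatorname{diag}(1,\omega,\dots,\omega^{N-1})$ with $\omega=e^{2\pi\mathrm i/N}$. Normalize DBM as in Ref. [2], so that $\gamma_1=1$. Run it at speed $t_0$, and apply independently Haar-rotated copies of $\Omega$ at the times of a Poisson process of rate $\lambda$. At $t=1$, this unitarily invariant process has

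$$\tau=t_0+\lambda N^2/(N^2-1).$$

A single kick on a weak background leaves a nearly crystalline spectrum, as in the perturbed permutation model of Ref. [1]. A ramp appears only after two kicks, an event of probability

$$p(\lambda)=1-(1+\lambda)e^{-\lambda}.$$

We tune $t_0$ so that the mean trace also vanishes when there is no kick (Appendix B).

**Theorem 4.** *Let $N\ge2$, and let $n\ge2$ not be a multiple of $N$. There is a speed $t_0\in(0,12/n^2)$, depending on $n$ and $N$, such that for every $\lambda\ge0$ the kicked process satisfies, at $t=1$,*

$$K_n\le12+p(\lambda)\min(n,N),\qquad p(\lambda)\le\min\{4\sigma^2,\ p(\tau)\}. \tag{14}$$

Both $\sigma$ and $\tau$ are continuous in $\lambda$ and are $O(n^{-2})$ at $\lambda=0$. As $\lambda\to\infty$, we have $\tau\to\infty$ and $\liminf\sigma\ge1$. For large $n$ we can therefore prescribe either any $\sigma\in(0,1)$ or any $\tau>0$.

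Now let $n\to\infty$ with $N>n$. Taking the infimum over all $n$, $N$ and processes with a given $\sigma\in(0,1)$, we obtain

$$\frac{\sigma^2}{40}\ \le\ \inf\frac{K_n}{\min(n,N)}\ \le\ 4\sigma^2. \tag{15}$$

This fixes the best bound in terms of $\sigma$ up to an absolute factor. Likewise, at given $\tau$ and for $1\ll n\ll N$, the smallest attainable slope $K_n/n$ lies between $1-C/\tau$ and $1-(1+\tau)e^{-\tau}$. The unit slope of the scaling forms is thus the correct late-time limit, but is not guaranteed at any finite $\tau$.

## 5 The unfolded form factor

Let $\rho$ be the mean distribution of the eigenphases $\phi_l\in(-\pi,\pi]$. Unfolding to uniform density, as in Ref. [2], replaces $\phi_l$ by $\psi_l=2\pi\rho((-\pi,\phi_l])$. It defines

$$\widetilde K_n=\mathbb E\Big|\sum_le^{\mathrm in\psi_l}\Big|^2,$$

for which the scaling ensemble gives $\min(n,N)$. A process with kicks on many separated scales can make this quantity arbitrarily small (Appendix C).

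**Proposition 5.** *For every $N\ge2$ and $n\ge9$, there is a unitarily invariant process with atomless $\rho$ such that $\widetilde K_n\le4N^2/\sqrt n$ at $t=1$.*

Hence no positive lower bound on $\widetilde K_n$ holds for all orders and processes, even at fixed $N$. The example concerns orders far beyond the Heisenberg time $n=N$.

## 6 Conclusions and Outlook

Two independently oriented gates force the SFF above a definite fraction of the random-matrix ramp and plateau. For unitarily invariant processes, the optimal fraction is of order $\sigma^2$, and on the ramp it tends to one at late times.

Three gaps remain. In terms of $\tau$ alone, our early-time lower and upper bounds scale as $\tau^4$ and $\tau^2$. At late times, we have located the deficit of the slope only between $(1+\tau)e^{-\tau}$ and $C/\tau$. Finally, (13) loses a factor of about two near $n=N$.

## Appendix A: Late-time bound

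We may take $C\ge1$ and assume $\tau\ge1$. Put $m=\lfloor\tau\rfloor$, $P_j=U(jt/m)$, $V=U(t)^n$ and $V_j=P_jVP_j^\dagger$. Define

$$\Phi(X)=\frac1m\sum_{j=1}^mP_jXP_j^\dagger .$$

**Averaging over cuts.** For $i<j$, take $A=P_jP_i^\dagger$ and $B=P_iP_mP_j^\dagger$. These involve disjoint sets of increments, so they are independent. Moreover, $(AB)^n=V_j$ and $(BA)^n=V_i$, so $\|G\|=\|V_i-V_j\|$. Equation (6) gives

$$\mathbb E\|V_i-V_j\|^2\le\Lambda K_n/n^2 .$$

The average of $\|V_i-V_j\|^2$ over all $1\le i,j\le m$ is $2N-2\|\Phi(V)\|^2$. Let $V^\circ$ be the traceless part of $V$. Then $\|\Phi(V)\|^2=|\operatorname{tr}V|^2/N+\|\Phi(V^\circ)\|^2$, and hence

$$\Big(\frac{N+n-1}{nN}+\frac1{N^2}\Big)K_n\ \ge\ 1-\frac1N\,\mathbb E\|\Phi(V^\circ)\|^2 .$$

The bracket is at most $1/n+1/(N-1)$, and $V^\circ$ has operator norm at most 2. It therefore suffices to prove

$$\mathbb E\sup_{X\in\mathcal B}\|\Phi(X)\|^2\le C'N/m, \tag{A1}$$

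where $\mathcal B$ is the set of traceless matrices of operator norm at most one. We use the net-and-concentration method familiar from random channels [9, 10].

**Martingale decomposition.** Write the increments as $W_jD_jW_j^\dagger$, with Haar unitaries $W_j$ independent of each other and of the $D_j$. Condition on all $D_j$. Put

$$q_j=1-s(D_j),\qquad r_m=1,\qquad r_j=1+q_{j+1}r_{j+1},\qquad R=\sum_{j=1}^mr_j^2 .$$

With $X_j=P_jXP_j^\dagger$, comparison of coefficients gives

$$m\Phi(X)=q_1r_1X+\sum_{j=1}^mr_j(X_j-q_jX_{j-1}). \tag{A2}$$

For $X\in\mathcal B$ and $\|Y\|\le1$, let

$$Z(X,Y)=\sum_{j=1}^mr_j\operatorname{Re}\operatorname{tr}\big[Y^\dagger(X_j-q_jX_{j-1})\big].$$

Given $W_1,\dots,W_{j-1}$, the $j$th trace has mean zero by (2). It is 4-Lipschitz in $W_j$ for the Hilbert–Schmidt metric, because $W_j$ occurs four times in it.

A centered $L$-Lipschitz real function $f$ of a Haar unitary obeys $\mathbb Ee^f\le e^{3L^2/N}$. This follows by Herbst's argument from the logarithmic Sobolev constant $6/N$ [11, Theorem 15]. Applying it successively gives

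$$\mathbb E_We^{\beta Z}\le e^{48\beta^2R/N}\qquad(\beta\in\mathbb R).$$

Each of the two unit balls has a $1/4$-net, in its own norm, with at most $9^{2N^2}$ points. Since $Z$ is real-bilinear, $\sup|Z|$ is at most twice its maximum over these nets. The union bound then gives $\mathbb E_W\sup Z^2\le C_1NR$, with $C_1$ absolute. By (A2),

$$\mathbb E_W\sup_{X\in\mathcal B}\|\Phi(X)\|^2\le2(1+C_1)NR/m^2 .$$

**Averaging over spectra.** The $q_j$ are independent, lie in $[-1/3,1]$, and have mean $e^{-\tau/m}\le1/e$. On this interval $q^2\le(1+q)/2$, so $\mathbb Eq_j^2<0.69$. Since $r_j=1+q_{j+1}+q_{j+1}q_{j+2}+\cdots$, Minkowski's inequality gives

$$(\mathbb Er_j^2)^{1/2}\le\sum_{k\ge0}0.69^{k/2}<6 .$$

Thus $\mathbb ER\le36m$, which proves (A1) and Theorem 3. ∎

## Appendix B: The clock-kicked process

Independent conjugation-invariant factors commute in law. Given $k$ kicks, $U(1)$ is therefore distributed as $U_{\rm B}(t_0)$ times $k$ independently rotated copies of $\Omega$, where $U_{\rm B}$ denotes DBM.

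**Choice of speed.** By the formula of Onofri and Andrews–Onofri, derived in [3, Proposition 1.2], $\mathbb E\operatorname{tr}U_{\rm B}(t)^n$ is a positive multiple of ${}_2F_1(1-N,1-n;2;1-e^{nt/N})$. With $\zeta=(n-1)(N-1)(e^{nt/N}-1)$, this polynomial is

$$Q(\zeta)=\sum_{k=0}^{\mu-1}\frac{(-\zeta)^kb_k}{k!\,(k+1)!},\qquad b_k=\prod_{j=0}^{k-1}\Big(1-\frac j{n-1}\Big)\Big(1-\frac j{N-1}\Big).$$

The $b_k$ are nonincreasing, with $b_0=b_1=1$ and $b_k=0$ for $k\ge\mu$. At $\zeta=4$ the terms alternate in sign and decrease in modulus from $k=1$ on. Hence

$$Q(4)\le-1+\tfrac43b_2-\tfrac49b_3+\tfrac4{45}b_4\le-1+\tfrac43b_2-\tfrac{16}{45}b_3 .$$

For $\alpha,\beta\ge0$ we have $(1-2\alpha)(1-2\beta)\ge2(1-\alpha)(1-\beta)-1$. This gives $b_3\ge b_2(2b_2-1)\ge3b_2-2$, and so $Q(4)\le(12b_2-13)/45<0$.

Since $Q(0)=1$, there is a zero in $(0,4)$. Let $t_0$ be the corresponding time. The case $n=N=2$ is excluded, so

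$$n^2t_0<\frac{4nN}{(n-1)(N-1)}\le12 .$$

**At most one kick.** Without kicks, the mean of $\operatorname{tr}U^n$ vanishes by the choice of $t_0$. With one kick, the trace is distributed as $\operatorname{tr}(U_{\rm B}\Omega)^n$. Its mean vanishes because $\Omega$ is conjugate to $\omega\Omega$ and $\omega^n\ne1$.

For the variances we use the martingale argument of [12, Proposition 6.1]. The generator of DBM is $(2N)^{-1}\sum_X\partial_X^2$. For any fixed unitary $D$, the function $f(U)=\operatorname{tr}(UD)^n$ has $N^{-1}\sum_X|\partial_Xf|^2=n^2$. The heat semigroup commutes with each $\partial_X$, so it preserves $n^2$ as an upper bound on this quantity. The martingale $\mathbb E[f(U_{\rm B}(t_0))\mid U_{\rm B}(r)]$ thus has total quadratic variation at most $n^2t_0$. The conditional SFF is therefore at most 12 for $k=0,1$.

**At least two kicks.** Write $|\operatorname{tr}U^n|^2=N+\sum_{i\ne j}z_i^nz_j^{-n}$. Let $\delta=(N-1,\dots,0)$ and $\Delta_\ell=\det(z_i^{\ell_j})$. Then

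$$\Delta_\delta\sum_{i\ne j}z_i^nz_j^{-n}=\sum_{i\ne j}\Delta_{\delta+ne_i-ne_j}.$$

By Weyl's character formula,

$$|\operatorname{tr}U^n|^2=\mu+\sum_\nu\pm\chi_\nu(U).$$

The sum has at most $N(N-1)$ terms, each a nontrivial irreducible character whose highest weight has entries summing to zero. The constant $\mu$ is identified by taking the CUE average.

Every such $\nu$ dominates $(1,0,\dots,0,-1)$. Its weights therefore include all roots, so its dimension is $d_\nu\ge N(N-1)$.

At $\Omega$, the determinant $\Delta_\ell$ vanishes if two exponents agree modulo $N$, and otherwise equals $\pm\Delta_\delta$. Hence $|\chi_\nu(\Omega)|\le1$, a special case of Kostant's theorem [13]. For $k\ge2$ kicks, Schur's lemma now gives

$$|\mathbb E[\chi_\nu(U)\mid k]|\le d_\nu^{\,1-k}\le\frac1{N(N-1)}.$$

The conditional SFF is thus at most $\mu+1$. Averaging over $k$ proves the first inequality in (14).

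**Comparison of parameters.** Since $\lambda\le\tau$, we have $p(\lambda)\le p(\tau)$. Given $k\ge1$ kicks in the first half of the evolution, (2) yields

$$\mathbb E[s(U(1/2))\mid k]=1-e^{-t_0/2}\Big(\frac{-1}{N^2-1}\Big)^k\ge\frac89 .$$

Therefore $\sigma\ge(8/9)^2(1-e^{-\lambda/2})$. Given at least two kicks in total, both halves contain a kick with probability at least $1/2$. Hence

$$p(\lambda)\le2(1-e^{-\lambda/2})^2\le2(9/8)^4\sigma^2\le4\sigma^2 .\qquad∎$$

## Appendix C: Unfolding construction

We first choose rates $\lambda_j$, writing $R_j=\exp(-\sum_{i\le j}\lambda_i)$ and $R_0=1$. As long as $R_{j-1}\ge n^{-1/2}$, define $\lambda_j\in(0,1]$ by

$$\lambda_je^{-\lambda_j}R_{j-1}=1/n .$$

This is solvable because $n^{-1/2}\le1/e$, and it gives $\lambda_j\le e/\sqrt n$. Each step lowers $R_j$ by at least $1/n$, so the procedure stops at some $m$ with $R_m<n^{-1/2}$.

Apply kicks of type $j\le m$ at rate $\lambda_j$. Each has independent Haar eigenvectors and eigenphases

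$$\epsilon^j\big[1+(k+\xi)/N\big],\qquad k=0,\dots,N-1,$$

where $\xi$ is uniform on $(0,1)$ and is drawn anew for each kick. Multiply also by the global phase $e^{\mathrm i\epsilon^{m+1}b(t)}$, where $b$ is a real Brownian motion. This makes $\rho$ atomless.

Let $\mathcal E_j$ be the event that, by time 1, exactly one kick of type $j$ and none of a smaller type index has occurred. These events are disjoint, and each has probability $1/n$. The corresponding event with at least two kicks of type $j$ has probability $(e^{\lambda_j}-1-\lambda_j)/(n\lambda_j)\le\lambda_j/n$. The complement of $\bigcup_j\mathcal E_j$ therefore has probability at most $(1+e)/\sqrt n$.

Fix a realization, let $J$ be the smallest type index that occurs, and let $\epsilon\to0$. The eigenphases of $U(1)$, divided by $\epsilon^J$, converge to the eigenvalues of the sum of the rescaled generators of type $J$. These equal $1+(k+\xi)/N$ if there is one such kick, and exceed 2 if there are several. If no kick occurs, the eigenphases are $O(\epsilon^{m+1})$. Dominated convergence gives

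$$\rho\big((\epsilon^jx,\epsilon^jx']\big)\to(x'-x)/n\qquad(1<x<x'<2,\ j\le m).$$

By monotonicity, this convergence is locally uniform. On $\mathcal E_j$, consecutive unfolded phases therefore differ by $2\pi/(nN)+o(1)$, so $\sum_le^{\mathrm in\psi_l}\to0$. It follows that

$$\limsup_{\epsilon\to0}\widetilde K_n\le(1+e)N^2/\sqrt n .$$

Since $1+e<4$, a sufficiently small $\epsilon$ proves Proposition 5. ∎
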